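# Between the Moral Graph and the Skeleton: A Recursive Approximation Scheme for Structural Learning of Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive method of Xie and Geng (2008) starts from the moral graph of a directed acyclic graph (DAG), which costs quadratically many conditional independence tests. It ends at the skeleton, which can cost exponentially many. We ask what can be obtained in between. Call a vertex set *$t$-married* if it has $t$ pairwise adjacent common children. For every $t\ge2$, we give a recursive algorithm that uses $O(n^2+nd^{t+1})$ tests for a distribution faithful to a DAG with $n$ vertices and maximum in-degree $d$. Its output is a DAG that represents the distribution and whose superfluous edges and higher-order interactions are all $t$-married. This number of tests is optimal for fixed $t$ and $d\le n/2$.

For variables with at least $r$ levels, the output has at most $1+1/(r^t-1)$ times the minimum number of parameters. Thus, under faithfulness, learning the smallest Bayesian network has a polynomial-time approximation scheme with no sparsity assumption. The ratio $1+\varepsilon$ takes $n^{\log_r(1/\varepsilon)+O(1)}$ tests, and no algorithm can lower our exponent by more than one.

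**Keywords:** approximation scheme, Bayesian network, conditional independence, decomposition, moral graph, structural learning

## 1. Introduction

Constraint-based methods recover the structure of a DAG from tests of conditional independence (Spirtes et al., 2000). The method of Xie and Geng (2008) attaches two undirected graphs to each set $K$ of variables. The *independence graph* needs one test per pair and is used to split $K$. The *local skeleton* needs a search through the subsets of $K$ and is computed when $K$ cannot be split. For the full variable set, these are the moral graph and the skeleton of the DAG. A vertex and its parents always reach a common leaf of the recursion, so the final search is exponential in the maximum in-degree $d$.

Later work has improved the cost of exact learning. Mokhtarian et al. (2021) need $O(n^2+nd^22^d)$ tests for $n$ variables, and they show that exponential dependence on $d$ is unavoidable. Franquesa Monés et al. (2026) need $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. For unrestricted DAGs, Shiragur et al. (2024) learn a coarse partition of the vertices with $O(n^5)$ tests, and Squires et al. (2020) give a polynomial-time heuristic for ordering the vertices. Without faithfulness, finding a network with the fewest parameters is NP-hard even with an independence oracle (Chickering et al., 2004). We know of no published polynomial-time method that is guaranteed to return a nearly smallest network for every faithful distribution.

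In Example 2 of Xie and Geng (2008), a moral edge disappears when the independence graph is learned again on a subset. Some moral edges are therefore cheap to remove. In this paper we ask which ones are expensive, and how much is lost by keeping them.

The answer depends on cliques among the common children. A polynomial number of tests, of degree $t+2$, removes every superfluous edge and interaction except those whose variables have $t$ pairwise adjacent common children. Such a clique already uses at least $2^t-1$ times as many parameters as the interaction that it conceals. The parts that are hard to remove are therefore a small fraction of the model. For binary variables and an arbitrary DAG, we obtain the ratios $4/3$, $8/7$ and $16/15$ with $O(n^4)$, $O(n^5)$ and $O(n^6)$ tests.

Notation is fixed in Section 2. Section 3 extends the localization theorem of Xie and Geng from pairs to sets, and presents the algorithm and its guarantees. Section 4 contains examples, the complexity analysis and lower bounds. Section 5 discusses related work and open questions. All theorems are proved in Appendix A.

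## 2. Notation and Definitions

Let $\vec G$ be a DAG on a set $V$ of $n$ vertices, with maximum in-degree $d$. The family of $v$ is $fa(v)=pa(v)\cup\{v\}$, with a subscript when another DAG is meant. We write $An(K)$ for $K$ together with its ancestors, and $M(K)$ for the moral graph of the subgraph induced by $An(K)$. The *last* vertex of a set refers to a fixed topological order of $\vec G$, which is used only in the analysis.

We assume that the distribution is faithful to $\vec G$, so that $A\perp\!\!\!\perp B\mid C$ denotes both conditional independence and d-separation. A *test* asks whether $u\perp\!\!\!\perp v\mid S$ for two vertices and a set, and is answered correctly. A DAG $\vec H$ on $V$ is an *I-map* if all its d-separations hold in $\vec G$.

For $K\subseteq V$, the *independence graph* $\bar G_K$ joins $u$ and $v$ unless $u\perp\!\!\!\perp v\mid K\setminus\{u,v\}$. The *local skeleton* $\bar L_K$ joins them unless some subset of $K$ d-separates them. Let $N_K(v)$ be the set of neighbors of $v$ in $\bar G_K$, and let $N_K[v]=N_K(v)\cup\{v\}$. We use two known facts.

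**(F1)** $A\perp\!\!\!\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in $M(A\cup B\cup C)$ (Lauritzen, 1996, Proposition 3.25). Hence two vertices are adjacent in $\bar G_K$ if and only if they are joined in $M(K)$ by a path with no inner vertex in $K$. It follows that
$$v\perp\!\!\!\perp K\setminus N_K[v]\mid N_K(v). \tag{1}$$

**(F2)** If $A\perp\!\!\!\perp B\mid C$, then $\bar G_{A\cup C}$ and $\bar G_{A\cup B\cup C}$ have the same edges with an endpoint in $A$. This is Theorem 4 of Xie and Geng (2008). Its proof uses only the graphoid axioms, which d-separation satisfies.

A nonempty set $S\subseteq K$ is *inseparable in $K$* if $S$ is complete in $\bar G_U$ for every $U$ with $S\subseteq U\subseteq K$. Let $\mathcal I_K$ be the collection of these sets. Its two-element members are the edges of $\bar L_K$. A set that is inseparable in $K$ remains so in every subset of $K$ that contains it.

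The *interactions* of a DAG $\vec D$ are the members of
$$\mathcal I(\vec D)=\{S: S\subseteq fa_{\vec D}(x)\text{ for some }x\in S\}.$$
This is the support of the characteristic imset of Studený et al. (2010). We have $\mathcal I(\vec G)=\mathcal I_V$ (Hu and Evans, 2020; see also Lemma 1 below).

Suppose that each variable $v$ has $r_v\ge2$ levels, and put $w(S)=\prod_{u\in S}(r_u-1)$. By acyclicity, the vertex $x$ in the definition of an interaction is unique. Expanding each $r_u$ as $1+(r_u-1)$ therefore gives the number of parameters as
$$\dim(\vec D)=\sum_{v\in V}(r_v-1)\prod_{u\in pa_{\vec D}(v)}r_u=\sum_{S\in\mathcal I(\vec D)}w(S). \tag{2}$$

We say that $Z$ *marries* a nonempty set $S$ in $\vec D$ if the vertices of $Z$ are pairwise adjacent and each is a child of every vertex of $S$. The set $S$ is *$t$-married* if some set of $t$ vertices marries it. Nonempty subsets of a $t$-married set are $t$-married. Define
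$$\mathcal E_t(\vec D)=\mathcal I(\vec D)\cup\{S: S\text{ is $t$-married in }\vec D\}.$$

The two-element members of $\mathcal E_t(\vec G)$ are the edges of the *$t$-moral graph*. For $t=1$ this is the moral graph. For $t\ge d$ it is the skeleton, because the last of $t$ vertices marrying a pair would have at least $t+1$ parents.

We call $\vec H$ a *$t$-approximation* of $\vec G$ if it is an I-map and $\mathcal E_t(\vec H)=\mathcal E_t(\vec G)$.

**Example 1.** Start with $b\leftarrow a\to c$. Add $y$ with parents $a,b,c$, and then $z$ with parents $a,b,c,y$. The only d-separation is $b\perp\!\!\!\perp c\mid a$. Every nonempty set is an interaction except $\{b,c\}$ and $\{a,b,c\}$. These two sets are 2-married but not 3-married. Hence the 2-moral graph is complete, and the 3-moral graph is the skeleton. For binary variables, $\dim(\vec G)=31-2=29$.

## 3. A Recursive Method for Approximate Structural Learning

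We first describe how inseparable sets behave under a decomposition. We then give the algorithm and bound the size of its output.

### 3.1 Theoretical Results and Recursive Algorithm

**Theorem 1.** Let $A\perp\!\!\!\perp B\mid C$, and let $S\subseteq A\cup C$ contain a vertex of $A$. Then $S$ is inseparable in $A\cup B\cup C$ if and only if it is inseparable in $A\cup C$.

For $|S|=2$ this is Theorem 1 of Xie and Geng (2008). The extension concerns the pairs of $S$ that lie inside $C$. For such a pair on its own, both sides of the decomposition must be searched. One further vertex of $S$ in $A$ makes the side $B$ unnecessary.

Our algorithm uses the decompositions (1), which split off one vertex at a time. It may remove a vertex before its children, and this can create new inseparable sets. The next theorem locates them.

**Theorem 2.** Let $v\in K$. If $S$ is inseparable in $K\setminus\{v\}$ but not in $K$, then $S\subseteq N_K(v)$, and $S\cup\{v\}$ is not inseparable in $K$.

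Suppose that $v$ is given the parents $N_K(v)$. By Theorem 2, each new inseparable set lies inside a superfluous interaction introduced at this step. Since being $t$-married passes to subsets, it is enough to control the interactions that we introduce.

**Main Algorithm**

1. Input: the variable set $V$ and an integer $t\ge2$.
2. Construct $\bar G_V$. Let $\vec H$ be the graph on $V$ with no edges.
3. Call Reduce$(V)$.
4. Output: $\vec H$.

**PROCEDURE Reduce$(K)$**

1. If $K$ is empty, return.
2. Examine the vertices of $K$ in order of increasing degree in $\bar G_K$. Accept the first vertex $v$ for which $F=N_K[v]$ satisfies one of the following rules.
   - **Rule A.** $F$ is $t$-married in the current graph $\vec H$.
   - **Rule B.** $\bar G_S$ is complete for every $S$ with $v\in S\subseteq F$ and $|F\setminus S|<t$.
3. Add to $\vec H$ an edge $u\to v$ for each $u\in N_K(v)$.
4. Obtain $\bar G_{K\setminus\{v\}}$ from $\bar G_K$ by testing again the pairs inside $N_K(v)$.
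5. Call Reduce$(K\setminus\{v\})$.

Rule A requires no tests and is checked first. Rule B is checked starting with $S=F$, and the check stops at the first incomplete graph. Its outcome is stored for each pair $(v,F)$. Step 4 is justified by (1) and (F2). The algorithm does not need to know $d$.

**Theorem 3.** For every DAG $\vec G$ and every $t\ge2$, Step 2 of Reduce always accepts a vertex, and that vertex has at most $d$ neighbors in $\bar G_K$. The output $\vec H$ is a $t$-approximation of $\vec G$.

In particular, the algorithm recovers the $t$-moral graph exactly. The output contains every true adjacency, and each of its extra edges joins a pair that is $t$-married in $\vec G$.

Every nonempty set outside $\mathcal I(\vec G)$ contains a non-adjacent pair. So if no non-adjacent pair is $t$-married, the two DAGs have the same interactions. They then have the same skeleton and v-structures and are Markov equivalent. This holds whatever the degrees and clique sizes of $\vec G$.

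### 3.2 The Number of Parameters

For a fixed $r\ge2$, put
$$\rho_t=1+\frac1{r^t-1}.$$

**Theorem 4.** Suppose that every variable has at least $r$ levels. Every I-map $\vec H$ satisfies $\dim(\vec H)\ge\dim(\vec G)$, and every $t$-approximation satisfies
$$\dim(\vec H)\le\rho_t\dim(\vec G).$$

The algorithm never uses the numbers of levels. A single output therefore satisfies this bound for all choices of them.

Rule B truncates the search by keeping only the *largest* conditioning sets within $F$. It is more usual to keep only the smallest ones (see, for example, Wienöbst and Liśkiewicz, 2020), but this gives no bounded ratio. To see why, take a complete DAG on $n/2$ vertices and add $n/2$ mutually non-adjacent children of all of them. Every test with fewer than $n/2$ conditioning variables reports dependence. Only a complete DAG is then certain to be an I-map, and it has exponentially more parameters than necessary.

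## 4. Illustration and Evaluation of the Algorithm

We run the algorithm on two small DAGs, count its tests, and compare the count with lower bounds.

### 4.1 Illustration of the Algorithm

**Example 1. (Continued)** Let $t=3$. The vertices $a,b,c$ fail Rule B, because $\bar G_{\{a,b,c\}}$ is incomplete. The algorithm removes $y$ and $z$, and is left with the path $b-a-c$. It returns a DAG equivalent to $\vec G$.

Now let $t=2$. Every set of at least four vertices has a complete independence graph, so the algorithm may remove $a$ first. The only independence is then lost, and the output is complete. For binary variables it has 31 parameters instead of 29. Its superfluous interactions are the two 2-married sets found above.

**Example 2.** This example shows why Rule A is needed. Start with $a\to b\leftarrow h\to c\leftarrow e$. Add two vertices $y\to z$, each a child of all five, and let $t=2$.

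Rule B allows the algorithm to remove $h$, $z$ and $y$ in this order. The remaining set $K=\{a,b,c,e\}$ has a complete independence graph, but $\bar G_{\{a,b,e\}}$ and $\bar G_{\{a,c,e\}}$ are incomplete. Every vertex of $K$ therefore fails Rule B. However, $\{y,z\}$ now marries $K$ in $\vec H$, and the recursion continues by Rule A.

### 4.2 Complexity Analysis

**Theorem 5.** The algorithm runs in time $n^{t+O(1)}$ and uses at most
$$\binom n2+n\binom{d+1}2\left(d+2+3d^{\,t-1}\right)=O(n^2+nd^{\,t+1})$$
tests.

The main point of the proof is that each vertex gets past the first graph in Rule B at most $t$ times. Any further occasion would be settled by Rule A.

### 4.3 Lower Bounds

The following bounds concern the worst-case number of tests. They apply to adaptive randomized algorithms that succeed with probability at least $2/3$ on each DAG in the stated class. Faithful distributions exist for every DAG and all numbers of levels (Meek, 1995).

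**Theorem 6.** Fix $t\ge2$, $r\ge2$ and $1\le\rho<\rho_{t-1}$.

(a) For DAGs of in-degree at most $d$, where $1\le d\le n/2$, finding a $t$-approximation requires $\Omega(n^2+nd^{t+1})$ tests. So does finding one I-map $\vec H$ that satisfies $\dim(\vec H)\le\rho\dim(\vec G)$ for all numbers of levels $r_v\ge r$.

(b) For unrestricted DAGs whose variables all have exactly $r$ levels, finding an I-map with $\dim(\vec H)\le\rho\dim(\vec G)$ requires $\Omega(n^{t+1})$ tests.

Part (a) matches Theorem 5. Combining Theorems 3–6 gives the trade-off between accuracy and cost.

**Corollary 1.** Fix $r\ge2$ and $0<\varepsilon<1/(r-1)$, and put $t=\lceil\log_r(1+1/\varepsilon)\rceil$. For every DAG whose variables have at least $r$ levels, an I-map with at most $1+\varepsilon$ times the minimum number of parameters can be found in polynomial time with $O(n^{t+2})$ tests. Every algorithm needs $\Omega(n^{t+1})$ tests. If one output must serve for all numbers of levels $r_v\ge r$, the optimal number of tests is $\Theta(n^{t+2})$.

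Indeed, this choice of $t$ gives $t\ge2$ and $\rho_t\le1+\varepsilon<\rho_{t-1}$.

## 5. Conclusion

The moral graph and the skeleton are the two ends of the sequence of $t$-moral graphs. Each fixed member of this sequence can be learned in polynomial time, together with a DAG that realizes it. The excess number of parameters of that DAG falls geometrically in $t$. Thus exponential cost is needed for exact recovery, but not for any fixed relative accuracy in the size of the model.

Several ingredients come from earlier work. Theorem 1 and Lemma 1 extend Theorem 1 and Lemma 2 of Xie and Geng (2008). Li et al. (2026) develop divide-and-conquer learning of local skeletons with latent variables. The collection $\mathcal I_K$ is the parametrizing set of Hu and Evans (2020) for the marginal model on $K$. Removing one vertex at a time, examining candidates by the size of their Markov blankets, and storing earlier checks are taken from Mokhtarian et al. (2021). Our lower bounds adapt their device of hiding a missing edge in a clique.

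The closest algorithm is that of Squires et al. (2020). It also looks a bounded number of removals ahead in marginal independence graphs. They show that it is exact on one family of dense DAGs and otherwise assess its output empirically. What is new here is the control of the errors made when the look-ahead is too short, and the resulting approximation scheme and lower bounds.

Three questions remain open. For fixed, known numbers of levels, the bounds in Corollary 1 differ by a factor of $n$. We have assumed exact tests and have not studied finite samples. Finally, our proof requires faithfulness to a DAG on the observed variables, so it does not cover hidden confounders or selection.

## Appendix A.

We begin with three lemmas on inseparable sets and married sets.

**Lemma 1.** Let $S\subseteq K$ have last vertex $z$. Then $S\in\mathcal I_K$ if and only if each $u\in S\setminus\{z\}$ is joined to $z$ in $M(S)$ by a path with no inner vertex in $K$. In particular, $\mathcal I_V=\mathcal I(\vec G)$.

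**Proof.** Let $S\in\mathcal I_K$ and put $U=K\cap An(S)$. Then $M(U)=M(S)$, and $S$ is complete in $\bar G_U$. By (F1), there are paths to $z$ whose inner vertices lie in $An(S)\setminus U$, hence outside $K$.

Conversely, suppose that the paths exist. The vertex $z$ has no child in $An(S)$. Its neighbors in $M(S)$ are therefore its parents, and these are pairwise adjacent. Given two of the paths, delete $z$ from both and connect their new ends, which are equal or adjacent. This shows that any two vertices of $S$ are joined in $M(S)$ by a walk, and hence a path, with no inner vertex in $K$. If $S\subseteq U\subseteq K$, then $M(S)$ is a subgraph of $M(U)$, so $S$ is complete in $\bar G_U$ by (F1).

For $K=V$ the paths have no inner vertices, and the condition becomes $S\subseteq fa(z)$. □

**Lemma 2.** If $\vec H$ is an I-map, then $\mathcal I(\vec G)\subseteq\mathcal I(\vec H)$.

**Proof.** Let $S\notin\mathcal I(\vec H)$ be nonempty. By Lemma 1 applied to $\vec H$, there are $u,v\in S$ and $U\supseteq S$ such that $U\setminus\{u,v\}$ d-separates $u$ and $v$ in $\vec H$. The same d-separation holds in $\vec G$, so $S\notin\mathcal I_V=\mathcal I(\vec G)$. □

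**Lemma 3.** Let $\vec D$ be a DAG, and let $Y$ and $Z$ be disjoint sets with $Y\ne\emptyset$ and $|Z|=t$.

(a) If $Z$ marries $Y$ in $\vec D$, then $Y\cup Z'\in\mathcal I(\vec D)$ for every nonempty $Z'\subseteq Z$.

(b) If $Y\cup Z'\in\mathcal E_t(\vec D)$ for every nonempty $Z'\subseteq Z$, then $Y\in\mathcal E_t(\vec D)$.

**Proof.** (a) The set $Y\cup Z'$ lies in the family of the vertex of $Z'$ that comes last in a topological order of $\vec D$.

(b) If one of the sets $Y\cup Z'$ is $t$-married, so is $Y$. We may therefore assume that all of them belong to $\mathcal I(\vec D)$, and that $Y$ does not. The vertex of $Y\cup Z'$ whose family contains this set must then lie in $Z'$. Taking $|Z'|=1$ shows that each vertex of $Z$ is a child of every vertex of $Y$. Taking $|Z'|=2$ shows that the vertices of $Z$ are pairwise adjacent. Hence $Z$ marries $Y$. □

**Proof of Theorem 1:** Put $K=A\cup B\cup C$. Inseparability in $K$ implies inseparability in $A\cup C$ by definition.

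Conversely, let $S\in\mathcal I_{A\cup C}$ have last vertex $z$. For each $u\in S\setminus\{z\}$, Lemma 1 gives a path $l_u$ from $u$ to $z$ in $M(S)$ with no inner vertex in $A\cup C$. Let $p_u$ be the vertex preceding $z$ on $l_u$. It is a parent of $z$. By Lemma 1, it suffices to show that no $l_u$ meets $B$.

Suppose that $l_u$ contains $b\in B$. The part of $l_u$ from $b$ to $p_u$ consists of inner vertices, so it avoids $C$.

- If $z\in A$, then the part of $l_u$ from $b$ to $z$ connects $B$ to $A$ and avoids $C$.
- If $z\notin A$, choose $a\in S\cap A$. Follow $l_a$ from $a$ to $p_a$, pass to the equal or adjacent vertex $p_u$, and follow $l_u$ back to $b$. This walk also avoids $C$.

Since $M(S)$ is a subgraph of $M(K)$, both cases contradict $A\perp\!\!\!\perp B\mid C$ by (F1). □

**Proof of Theorem 2:** Apply Theorem 1 with $A=K\setminus N_K[v]$, $B=\{v\}$ and $C=N_K(v)$, as permitted by (1). It shows that $S$ does not meet $A$, so $S\subseteq N_K(v)$.

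If $v\notin An(S)$, the criterion of Lemma 1 is the same for $K$ and for $K\setminus\{v\}$, contrary to the hypothesis. Hence $v\in An(S)$. The sets $S$ and $S\cup\{v\}$ then have the same last vertex, and $M(S\cup\{v\})=M(S)$. By Lemma 1, $S\cup\{v\}\in\mathcal I_K$ would imply $S\in\mathcal I_K$. □

**Proof of Theorem 3:** Write $\mathcal E=\mathcal E_t(\vec G)$. We show that, at the start of every call Reduce$(K)$,
$$\mathcal I(\vec H)\subseteq\mathcal E\qquad\text{and}\qquad\mathcal I_K\subseteq\mathcal E. \tag{3}$$
Initially $\mathcal I(\vec H)$ consists of singletons and $\mathcal I_V=\mathcal I(\vec G)$, so (3) holds. Assume (3) at a call with $K\ne\emptyset$.

*Step 1. If $F=N_K[v]$ is $t$-married in $\vec G$, then $v$ satisfies Rule A.*

Let $Z$, with $|Z|=t$, marry $F$ in $\vec G$. Vertices adjacent in $\vec G$ are adjacent in every independence graph that contains them. Each vertex of $Z$ is a child of $v$ and lies outside $N_K[v]$, so it has already been removed. When it was removed, it received as parents all of $F$ and all remaining vertices of $Z$. Thus $Z$ marries $F$ in $\vec H$.

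*Step 2. Some vertex of degree at most $d$ satisfies one of the rules.*

Let $z$ be the last vertex of $K$, and put $F=N_K[z]$. By (1) and (F2), $z$ is adjacent to all other vertices of $\bar G_F$. By (F1) and Lemma 1, $F\in\mathcal I_F$. Theorem 1 with $A=\{z\}$ gives $F\in\mathcal I_K$, so $F\in\mathcal E$. Every member of $\mathcal E$ lies in a family of $\vec G$, and therefore $|F|\le d+1$.

If $F$ is $t$-married in $\vec G$, Rule A holds by Step 1. Otherwise $F\subseteq fa(z)$. Every subset of $F$ containing $z$ then belongs to $\mathcal I_V$, and Rule B holds. Because vertices are examined by increasing degree, every examined vertex has degree at most $d$.

*Step 3. If $v$ is accepted, then $T\in\mathcal E$ whenever $v\in T\subseteq F=N_K[v]$.*

Suppose that Rule A holds, and let $Z$, with $|Z|=t$, marry $F$ in $\vec H$. By Lemma 3(a) and (3), $T\cup Z'\in\mathcal E$ for every nonempty $Z'\subseteq Z$. Lemma 3(b) gives $T\in\mathcal E$.

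Suppose that Rule B holds. Every $S$ with $v\in S\subseteq F$ and $|F\setminus S|<t$ belongs to $\mathcal I_F$, because the rule covers all sets between $S$ and $F$. By Theorem 1 with $A=\{v\}$, every such $S$ belongs to $\mathcal I_K$, and hence to $\mathcal E$.

List $F$ as $z_1,z_2,\dots$ from last to first, and put $F_i=F\setminus\{z_1,\dots,z_{i-1}\}$. Let $z_j$ be the last vertex of $T$. For $i\le\min(j,t)$ we have $v\in T\subseteq F_i$ and $|F\setminus F_i|<t$, so $F_i\in\mathcal E$. If one of these sets is $t$-married in $\vec G$, so is $T$. Otherwise $F_i\subseteq fa(z_i)$ for all $i\le\min(j,t)$, and there are two cases.

- If $j\le t$, then $z_j\in T\subseteq fa(z_j)$, so $T\in\mathcal I(\vec G)$.
- If $j>t$, then $\{z_1,\dots,z_t\}$ marries $T$ in $\vec G$.

In either case $T\in\mathcal E$. The sets $T$ include all new interactions of $\vec H$, so the first inclusion in (3) is preserved.

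*Step 4. The second inclusion in (3) is preserved.*

Let $S\in\mathcal I_{K\setminus\{v\}}$. If $S\in\mathcal I_K$, then $S\in\mathcal E$ by (3). Otherwise Theorem 2 gives $S\cup\{v\}\subseteq N_K[v]$ and $S\cup\{v\}\notin\mathcal I_K$. In particular, $S\cup\{v\}\notin\mathcal I_V$. By Step 3 this set belongs to $\mathcal E$, so it is $t$-married in $\vec G$. Hence so is $S$.

*Step 5. The output is a $t$-approximation.*

The reverse of the removal order is a topological order of $\vec H$. By (1), each vertex is independent of its other predecessors given its parents in $\vec H$. These statements imply all d-separations of $\vec H$ in any semi-graphoid (Verma and Pearl, 1988), so $\vec H$ is an I-map. Lemma 2 and (3) give
$$\mathcal I(\vec G)\subseteq\mathcal I(\vec H)\subseteq\mathcal E_t(\vec G).$$
Thus the interactions of each DAG lie in $\mathcal E_t$ of the other. If a set is $t$-married in one DAG, apply Lemma 3(a) in that DAG and Lemma 3(b) in the other. This gives $\mathcal E_t(\vec H)=\mathcal E_t(\vec G)$. □

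**Proof of Theorem 4:** The lower bound follows from (2) and Lemma 2.

For the upper bound, put $\mathcal Y=\mathcal E_t(\vec G)\setminus\mathcal I(\vec G)$. For each $Y\in\mathcal Y$, choose a set $Z_Y$ of $t$ vertices that marries it in $\vec G$. By Lemma 3(a), the sets $Y\cup Z'$ with $\emptyset\ne Z'\subseteq Z_Y$ are interactions of $\vec G$. Their total weight is
$$w(Y)\Big(\prod_{z\in Z_Y}r_z-1\Big)\ge(r^t-1)\,w(Y).$$

No interaction arises from two different sets $Y$. Indeed, all vertices of $Z_Y$ come after all vertices of $Y$. If we repeatedly delete the last vertex of $Y\cup Z'$, then $Y$ is the first set that we reach outside $\mathcal I(\vec G)$.

By (2), it follows that $(r^t-1)\sum_{Y\in\mathcal Y}w(Y)\le\dim(\vec G)$. A $t$-approximation has $\mathcal I(\vec H)\subseteq\mathcal I(\vec G)\cup\mathcal Y$, and so
$$\dim(\vec H)\le\dim(\vec G)+\sum_{Y\in\mathcal Y}w(Y)\le\rho_t\dim(\vec G).\qquad\square$$

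**Proof of Theorem 5:** Constructing $\bar G_V$ takes $\binom n2$ tests. If $d=0$ there are no others, so let $d\ge1$. Each execution of Step 4 of Reduce takes at most $\binom d2$ tests.

By Step 2 of the proof of Theorem 3, every examined set $F$ has at most $d+1$ vertices. By (F2), removing a vertex changes the neighborhoods only of its neighbors, of which there are at most $d$. Hence at most $n(d+1)$ different pairs $(v,F)$ are examined. Checking $\bar G_F$ takes at most $\binom{d+1}2$ tests for each pair.

Call a check of Rule B *long* if $\bar G_F$ is complete. In a long check, $F\in\mathcal I_F$, so $F\in\mathcal E_t(\vec G)$ by Theorem 1 and (3). Rule A has failed, so Step 1 of the proof of Theorem 3 shows that $F$ is not $t$-married in $\vec G$. Therefore $F\in\mathcal I_V$, and $F$ is complete in every independence graph that contains it.

Let $F_1,F_2,\dots$ be the sets in the successive long checks of one vertex $v$, made in calls on $K_1\supseteq K_2\supseteq\cdots$. They are distinct, because outcomes are stored. Since $F_{j+1}$ contains $v$ and is complete in $\bar G_{K_j}$, we have $F_{j+1}\subseteq N_{K_j}[v]=F_j$. If $F_j\subseteq K_{j+1}$, the same argument would give the reverse inclusion. So some vertex of $F_j$ is removed between the two checks.

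Let $x_j$ be the first vertex of $F_j$ to be removed. At that time $F_j$ is complete in the current independence graph, so $F_j\subseteq fa_{\vec H}(x_j)$. If there were a $(t+1)$th long check, then $\{x_1,\dots,x_t\}$ would already marry $F_{t+1}$ in $\vec H$, and Rule A would hold. Since the sets $F_j$ also decrease strictly, each vertex has at most $\tau=\min(t,d+1)$ long checks.

Apart from $\bar G_F$, a long check examines at most $\sum_{i=1}^{\tau-1}\binom di$ graphs, each with at most $\binom{d+1}2$ tests. The numbers $d^i/i!$ do not decrease for $i\le d$, so
$$\tau\sum_{i=1}^{\tau-1}\binom di\le\frac{\tau}{(\tau-2)!}\,d^{\,\tau-1}\le3d^{\,t-1}.$$
Adding the contributions gives the stated number of tests.

Rule A is checked at most $n^2$ times, and each check can enumerate the $t$-subsets of the removed vertices. This gives the time bound. □

The lower bounds use the following standard argument.

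**Lemma 4.** Let $\vec G_0$ be a fixed DAG and $\vec G$ a random DAG, both in the class considered. Suppose that each fixed test has different answers for $\vec G$ and $\vec G_0$ with probability at most $\pi$. Suppose also that each fixed DAG is a correct output for $\vec G$ with probability at most $\pi$. Then at least $2/(3\pi)-1$ tests are needed.

**Proof.** Let an algorithm use at most $q$ tests, and fix its random choices. It can succeed on $\vec G$ only if one of the tests that it makes on $\vec G_0$ has a different answer, or if its output on $\vec G_0$ is correct for $\vec G$. This has probability at most $(q+1)\pi$. Averaging over the random choices gives $(q+1)\pi\ge2/3$. □

**Proof of Theorem 6:** *Part (a), the term $n^2$.* Let $\vec G_0$ have no edges, and let $\vec G$ have one edge on a uniformly random pair. Only tests of that pair distinguish the two DAGs.

A correct output must contain this adjacency and no other. For the first task, this is because no pair is $t$-married. For the second task, give $R$ levels to the two ends of an extra edge and $r$ levels to all other variables. Then $\dim(\vec H)\ge(R-1)^2$, whereas $\dim(\vec G)=O(R)$ as $R\to\infty$. Lemma 4 applies with $\pi=1/\binom n2$.

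*Part (a), the term $nd^{t+1}$.* For $d\le t$ this term is $O(n)$, so assume $d\ge t+1$. Split $V$ into sets $Q$ and $P$ with $|Q|=d$. Let $\vec G_0$ be complete on $Q$, and give every vertex of $P$ the parent set $Q$.

Choose $p\in P$, a pair $\{u,v\}\subseteq Q$, and a set $Z\subseteq Q\setminus\{u,v\}$ with $|Z|=t-1$, uniformly at random. There are
$$m=(n-d)\binom d2\binom{d-2}{t-1}=\Omega(nd^{\,t+1})$$
choices. Put $X=(Q\cup\{p\})\setminus(Z\cup\{u,v\})$. To form $\vec G$, take a complete DAG on $Q\cup\{p\}$ in the order $X,u,v,Z$, and delete the edge between $u$ and $v$. Give every other vertex of $P$ the parent set $Q$. All in-degrees are at most $d$.

In both $\vec G$ and $\vec G_0$, two vertices of $P$ are d-separated exactly by the sets that contain $Q$. Indeed, at least one of the two is childless with parent set $Q$, and the other is adjacent to all of $Q$. The only other non-adjacent pair of $\vec G$ is $\{u,v\}$. Its common parents form $X$, and all remaining vertices are common children, so $X$ is its only d-separator. Thus $\vec G$ differs from $\vec G_0$ in exactly one test, namely $u\perp\!\!\!\perp v\mid X$. Different choices give different tests.

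Put $Y=X\cup\{u,v\}$, which is not an interaction of $\vec G$. Since $p\in Y$, the common children of $Y$ are exactly the vertices of $Z$. We claim that a correct output $\vec H$ has $Y\notin\mathcal I(\vec H)$.

- For the first task, this holds because $Y$ is not $t$-married in $\vec G$.
- For the second task, give $R$ levels to the variables in $Y$ and $r$ levels to the others. The interactions of $\vec G$ containing $Y$ are the sets $Y\cup Z'$ with $\emptyset\ne Z'\subseteq Z$. By (2), the leading term of $\dim(\vec G)$ is $(r^{t-1}-1)R^{|Y|}$. If $Y\in\mathcal I(\vec H)$, Lemma 2 shows that the corresponding coefficient of $\dim(\vec H)$ is at least $r^{t-1}$. The ratio would then exceed $\rho$ for large $R$.

By Lemma 1 applied to $\vec H$, some pair in $Y$ is d-separated in $\vec H$. As $\vec H$ is an I-map, this statement must be $u\perp\!\!\!\perp v\mid X$, which is false for every other choice. So a fixed output is correct for at most one choice, and Lemma 4 applies with $\pi=1/m$.

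*Part (b).* Put $s=t-1$. Since $\rho(1-r^{-s})<1$, we can fix $j\ge2$ so large that $\rho\alpha<1$, where
$$\alpha=1-r^{-s}+jr^{1-s-j}.$$
Let $\vec G_0$ be complete. Choose a uniformly random partition $(X,J,Z)$ of $V$ with $|J|=j$ and $|Z|=s$. Form $\vec G$ from a complete DAG in the order $X,J,Z$ by deleting all edges inside $J$. Then
$$\dim(\vec G)=(r^{n-s-j}-1)+j(r-1)r^{n-s-j}+(r^n-r^{n-s})\le\alpha r^n-1.$$
Hence $\rho\dim(\vec G)<r^n-1$, and a complete DAG is never a correct output.

Fix a test $u\perp\!\!\!\perp v\mid S$, and put $D=V\setminus(S\cup\{u,v\})$. The independence holds in $\vec G$ only if $u,v\in J$, the set $S$ contains their common parents $X$, and $S$ avoids their common children $Z$. This requires $|D|\le s+j$ and $Z\subseteq D$. Its probability is therefore at most
$$\pi=\frac{\binom{s+j}s}{\binom ns}\cdot\frac{j(j-1)}{(n-s)(n-s-1)}=O(n^{-t-1}).$$

A fixed incomplete DAG entails at least one pairwise d-separation, so it is an I-map with probability at most $\pi$. Lemma 4 completes the proof. □

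## References

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, Oxford, 1996.

Z. Li, F. Xie, S. Nie, X. Guo, R. Wang, and H. Zhang. Divide-and-conquer causal structure learning in the possible presence of latent variables. arXiv:2605.10651, 2026.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

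K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. arXiv:2406.01823, 2024.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, Cambridge, 2000.

C. Squires, J. Amaniampong, and C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *Proceedings of the 5th European Workshop on Probabilistic Graphical Models*, 2010.

T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. In *Proceedings of the 4th Workshop on Uncertainty in Artificial Intelligence*, 1988.

M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. arXiv:2010.02675, 2020.

X. Xie and Z. Geng. A recursive method for structural learning of directed acyclic graphs. *Journal of Machine Learning Research*, 9:459–483, 2008.
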